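\documentclass[letterpaper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,enumitem}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{exa}{Example}[section]
\newtheorem{as}{Assumption}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Conv}{Conv}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\sign}{sign}

\title{When Random Patterns Solve the Convex Program of a ReLU Network:\\ Sharp Thresholds for Zonotope Sampling and Gradient Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Training a two-layer ReLU network with weight decay is equivalent to a convex program with one block of variables per activation pattern. There are exponentially many patterns, so in practice the program is solved over a small random sample of them. We study when this gives the exact global optimum. For arbitrary inputs and almost all labels, we determine the required number of samples up to a factor of order $m^*$, the smallest width of an optimal network. We also show that no sampling distribution can succeed with fewer than about $2m^*$ samples. We then prove that plain Gaussian sampling attains this limit on noisy XOR-type mixtures with $2d$ narrow clusters in $\R^d$. These data have full rank and at least $2^d$ patterns, while $m^*\sim d^2/2$, and sampling becomes exact at $(1+o(1))d^2$ patterns. On the same type of data, gradient flow from a small random initialization solves a sampled convex program. It reaches the global optimum above width $(2+o(1))d^2$ and misses it below. Thus overparameterization by a factor of four is necessary and sufficient. The main tool is a sharp threshold for random sign vectors to support a pairwise independent distribution.
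\end{abstract}

\section{Introduction}
Convex reformulations turn the training of a neural network into a problem whose solutions can be described and certified. Their weakness is size. The convex program of a two-layer ReLU network has a block of variables for each activation pattern, and the number of patterns is exponential in the rank of the data.

Two shortcuts are common. One samples a few patterns at random and solves the resulting small convex program. The other runs a gradient method on the non-convex objective from a few random neurons. Ergen and Pilanci \cite{EP} connected them by showing that every stationary point solves some subsampled program. This leads to two questions. How many random patterns make the subsampled program exact? How wide must a network be for gradient descent to inherit that exactness?

\subsection{Related work}
The convex program is due to \cite{PE}. Its solutions form a polytope, which is described in \cite{WLP,MP,KMP}. The sampling theorem of \cite[Theorem 3.2]{EP} obtains exactness by collecting \emph{all} patterns. It uses at least $1/\theta_{\min}$ samples, where $\theta_{\min}$ is the smallest solid angle of a normal cone of the data zonotope. Bai, Gautam and Sojoudi \cite{BGS} bound the probability that one more random pattern improves the objective. Kim and Pilanci \cite{KP} prove an $O(\sqrt{\log n})$ approximation ratio for Gaussian data with $n\asymp d$. They transfer it to gradient methods under an assumption on how the patterns change during training. The general problem is NP-hard, and is tractable on orthogonally separable data, where two neurons are optimal \cite{WP}.

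Global convergence of gradient flow has been studied at infinite width \cite{CB}, and without weight decay for orthogonal inputs \cite{BPF}. With weight decay, \cite{BBEL} shows that most activation regions contain a global minimum once the width is of order $\min(n^d,2^n)$, and that this order is needed for orthogonal inputs. XOR-type mixtures are a standard test case for feature learning \cite{FCB}.

Wendel \cite{Wendel} showed that about $2L$ symmetric random points in $\R^L$ are needed to surround the origin. Wagner and Welzl \cite{WW} proved that no absolutely continuous distribution does better. General bounds in terms of halfspace depth are given in \cite{HLO}. Austrin and H\aa stad \cite{AH} proved that $\Theta(d^2)$ random points of $\{\pm1\}^d$ are needed to support a pairwise independent distribution. We need the sharp constant in their theorem.

\subsection{Our contributions}
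\begin{itemize}
\item For arbitrary inputs, Theorem \ref{theo:general} replaces $\theta_{\min}$ by a quantity that bounds the number of samples from both sides. It also gives the universal lower bound of about $2m^*$ samples.
\item For noisy mixtures, Theorem \ref{theo:set} describes all optimal networks. There are exactly $2^d$ optimal neurons, and only the first two moments of their mixing distribution are prescribed.
\item Theorem \ref{theo:hull} finds the sharp constant in the theorem of Austrin and H\aa stad. Theorem \ref{theo:sampling} deduces that Gaussian sampling, which ignores the data, attains the universal lower bound on these mixtures.
\item Theorem \ref{theo:flow} proves that gradient flow solves the program sampled by its initialization, with no assumption on the trajectory. This yields a sharp width threshold for global convergence.
\end{itemize}
Table \ref{tab} collects the thresholds. We know of no earlier sharp threshold for exact weight-decay training by either method.

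\begin{table}[h]
\centering
\caption{Size needed for exact global optimality on the mixtures of Section \ref{sec:mix}.}\label{tab}
\begin{tabular}{lcc}
\toprule
& \textbf{Neurons or patterns} & \textbf{Result}\\
\midrule
Earlier sampling guarantee & at least $2^d$ & \cite[Theorem 3.2]{EP}\\
An optimal network exists & $m^*\sim d^2/2$ & Theorem \ref{theo:set}\\
Gaussian sampling is exact & $\sim 2m^*$ & Theorem \ref{theo:sampling}\\
Gradient flow is exact & $\sim 4m^*$ & Theorem \ref{theo:flow}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Notation}
We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\op}$ for the Euclidean, Frobenius and operator norms, and $u_\pm=\max(\pm u,0)$. The standard basis of $\R^d$ is $e_1,\dots,e_d$. Limits refer to $d\to\infty$ unless stated otherwise, and ``with high probability'' means with probability tending to one. The symbol $o(1)$ denotes a quantity bounded by a deterministic null sequence, uniformly in all indices. We put
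\[
L=d(d+1)/2,\qquad \varphi(s)=\big((s_a)_a,\ (s_as_{a'})_{a<a'}\big)\in\R^L\quad\text{for } s\in\{\pm1\}^d .
\]

\subsection{Preliminaries}
Let $X\in\R^{n\times d}$ have rows $x_i^T$, and let $y\in\R^n$ and $\beta>0$. A network $f_\theta(x)=\sum_{j=1}^m\alpha_j(x^Tw_j)_+$ has objective
\begin{equation}\label{eq:F}
F(\theta)=\frac1{2n}\|f_\theta(X)-y\|^2+\frac\beta2\sum_{j=1}^m\big(\|w_j\|^2+\alpha_j^2\big).
\end{equation}
Let $p^*$ be the minimum over all widths, and let $m^*$ be the smallest width that attains it.

A \emph{pattern} is a matrix $D=\diag(\mathbf 1[Xg\ge0])$ with $g\in\R^d$. Its cone is $K(D)=\{u:(2D-I)Xu\ge0\}$. A \emph{signed pattern} is a pair $(D,\chi)$ with $\chi\in\{\pm1\}$. A list of signed patterns defines the convex program
\begin{equation}\label{eq:cvx}
\min_{u_j\in K(D_j)}\ \frac1{2n}\Big\|\sum_j\chi_jD_jXu_j-y\Big\|^2+\beta\sum_j\|u_j\| .
\end{equation}
Each feasible point gives a network with the same objective, through $\alpha_j=\chi_j\|u_j\|^{1/2}$ and $w_j=u_j/\|u_j\|^{1/2}$. We call the program \emph{exact} if its value is $p^*$. \emph{Gaussian sampling} \cite[Section 3.1]{EP} draws independent vectors $g_1,\dots,g_N\sim\mathcal N(0,I_d)$ and includes each of their patterns with both signs.

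For $r\in\R^n$, put $h_r(w)=\frac1nr^T(Xw)_+$ and $Q(r)=\frac1n(r^Ty-\frac12\|r\|^2)$. Expanding the square gives
\begin{equation}\label{eq:gap}
F(\theta)-Q(r)=\frac1{2n}\|y-f_\theta(X)-r\|^2+\sum_j\Big[\frac\beta2\big(\|w_j\|^2+\alpha_j^2\big)-\alpha_jh_r(w_j)\Big].
\end{equation}
Every bracket is nonnegative if $r$ lies in $\mathcal R=\{r:|h_r(w)|\le\beta\|w\|\text{ for all }w\}$. Let $r^*$ be the Euclidean projection of $y$ onto $\mathcal R$, and let $\hat y=y-r^*$. An \emph{optimal neuron} is a pair $(w,\chi)$ with $\|w\|=1$ and $\chi h_{r^*}(w)=\beta$. Its \emph{feature} is $\chi(Xw)_+$. The signed pattern $(D,\chi)$ \emph{contains} it if $w\in K(D)$. The following facts are known \cite{PE,MP,KMP}.

\begin{lem}\label{lem:kkt}
We have $p^*=Q(r^*)$. Each signed pattern contains at most one optimal neuron. The program \eqref{eq:cvx} is exact if and only if $\hat y$ is a nonnegative combination of the features of the optimal neurons that its signed patterns contain.
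\end{lem}

\section{Exact sampling on arbitrary data}
Let $\pi$ be any distribution on signed patterns, possibly depending on $X$ and $y$. Call a set of signed patterns \emph{blocking} if the program formed from all the other signed patterns is not exact. Let $\delta$ be the smallest $\pi$-probability of a blocking set.

\begin{theo}\label{theo:general}
Fix $X$ and $\beta>0$. For Lebesgue almost every $y$ with $m^*\ge1$, and for every $\pi$, the program formed from $N\ge1$ independent samples of $\pi$ satisfies
\[
1-\frac{m^*}{\delta(N+1)}\ \le\ \Prob(\text{exact})\ \le\ \min\Big\{N\delta,\ \Prob\big(\Bin(N-1,\tfrac12)\ge m^*-1\big)\Big\}.
\]
The lower bound is vacuous if $\delta=0$.
\end{theo}

The number of samples needed for success probability $1/2$ therefore lies between $1/(2\delta)$ and $2m^*/\delta$. When there are many optimal networks, $\delta$ can be a constant even though every pattern has exponentially small solid angle.

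The binomial bound does not involve $\pi$. For fixed $\varepsilon>0$, any $(2-\varepsilon)m^*$ independent samples succeed with probability exponentially small in $m^*$. This is true even if $\pi$ is designed with knowledge of the solution. We next exhibit data on which Gaussian sampling attains this limit.

\section{A sharp threshold on noisy mixtures}\label{sec:mix}
Fix constants $b\in(0,1)$ and $\omega_0\in(0,1]$. For each $d$, let $\omega_1,\dots,\omega_d\in[\omega_0,1/\omega_0]$ be arbitrary, normalized so that $\sum_a\omega_a^2=d$.

\begin{as}\label{as}
The samples $(x_i,y_i)$ are independent copies of a pair $(x,y)$ with the following properties.
\begin{enumerate}[label=(\roman*)]
\item There are an axis $a$, uniform on $\{1,\dots,d\}$, and a sign $\tau$ such that $\|x-\tau e_a\|\le\rho$ and $|y-\omega_a|\le\rho$.
\item The law of $(x,y)$ is invariant under changing the sign of any coordinate of $x$.
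\item Given the axis, every coordinate of $x$ has second moment at least $\sigma^2>0$. Given $x$, the label has a density.
\end{enumerate}
Moreover, $\beta=b/(2\sqrt d)$, $\ \rho\,d^{3/2}\to0$, and $n\sigma^4/d^2\to\infty$.
\end{as}

Opposite clusters share a label. If the $\omega_a$ take two values, this is a $d$-dimensional XOR problem whose classes are encoded by two positive numbers. The zero network becomes optimal at $b=1+o(1)$, so $\beta$ is any fixed fraction of its largest useful value. For example, one may take noise uniform in a ball of radius $\rho=d^{-2}$, with $n\ge d^{13}$. Both methods that we study are rotation invariant, so the basis $e_a$ need not be known.

For $s\in\{\pm1\}^d$, let $D_s$ be the diagonal matrix that selects the clusters around $s_1e_1,\dots,s_de_d$.

\begin{theo}\label{theo:set}
Under Assumption \ref{as}, the following holds with high probability. There are exactly $2^d$ optimal neurons. They are of the form $(w_s,+1)$ with $s\in\{\pm1\}^d$, and $w_s$ has pattern $D_s$. There are $M>0$ and $z\in\R^L$ with $\|z\|=o(1)$ such that the functions computed by optimal networks are exactly
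\[
f(x)=M\sum_s\lambda_s(x^Tw_s)_+,\qquad\text{where }\lambda\ge0,\quad\sum_s\lambda_s=1,\quad\sum_s\lambda_s\varphi(s)=z .
\]
Furthermore, $m^*=L+1$.
\end{theo}

\begin{exa}
Suppose that there is no noise and the clusters have equal size. The optimal residual on axis $a$ is then $b\omega_a$. The zonotope generated by the vectors $r^*_ix_i$ is a centered rectangular box. Its $2^d$ vertices have the same norm, so each gives an optimal neuron. Noise tilts the edges of the box, and one might expect it to break these ties. However, noise also lets the residual vary within a cluster, which can tilt the edges back. Theorem \ref{theo:set} says that the optimal residual restores all the ties exactly.
\end{exa}

Exactness now depends on whether $z$ lies in the convex hull of the sampled vectors $\varphi(s)$.

\begin{theo}\label{theo:hull}
Fix $\varepsilon>0$ and a sequence $\delta_d\to0$. Let $s_1,\dots,s_N$ be independent and uniform on $\{\pm1\}^d$, with $N\ge(2+\varepsilon)L$. With high probability, $\Conv\{\varphi(s_1),\dots,\varphi(s_N)\}$ contains every $z$ with $\|z\|\le\delta_d$.
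\end{theo}

The case $z=0$ says that the sample supports a pairwise independent distribution with unbiased coordinates. Wendel's theorem does not apply, since $\varphi(s)$ is not symmetrically distributed. The asymmetry comes from quadratic forms with large eigenvalues, which also need separate treatment in ellipsoid fitting \cite{MW}. We remove them by a stability argument. A strongly convex program selects a candidate separating form, and concentration and symmetry show that this form has no large eigenvalue.

\begin{theo}\label{theo:sampling}
Fix $\varepsilon>0$. Under Assumption \ref{as}, Gaussian sampling with $N$ vectors satisfies
\[
\Prob(\text{exact})\to\begin{cases}1&\text{if }N\ge(1+\varepsilon)d^2,\\ 0&\text{if }N\le(1-\varepsilon)d^2.\end{cases}
\]
The second conclusion holds for independent samples from any distribution on patterns.
\end{theo}

On these full-rank data, the algorithm of \cite{EP} thus finds a globally optimal network from a second-order cone program with $O(d^3)$ variables and $O(nd^2)$ linear constraints.

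\section{Gradient flow solves the sampled program}
We now train both layers on \eqref{eq:F}. A \emph{gradient flow} is a locally absolutely continuous curve with $\dot\theta\in-\partial_CF(\theta)$ for almost every time, where $\partial_C$ is the Clarke subdifferential. Fix $q\ge2$, and use the small balanced initialization
\[
w_j(0)=d^{-q}g_j,\qquad\alpha_j(0)=\chi_j\|w_j(0)\| .
\]
Here the $g_j\sim\mathcal N(0,I_d)$ and the uniform signs $\chi_j$ are independent. Let $p_{\rm init}$ be the value of the Gaussian-sampled program built from those $g_j$ with $\chi_j=1$.

\begin{theo}\label{theo:flow}
Suppose that Assumption \ref{as} holds and $\rho\,d^{7/2}\to0$. Let $m=\lfloor cd^2\rfloor$ for a constant $c>0$. With high probability, every gradient flow from this initialization satisfies
\[
\lim_{t\to\infty}F(\theta(t))=p_{\rm init}.
\]
Consequently, with high probability, the limit equals $p^*$ if $c>2$ and is strictly larger than $p^*$ if $c<2$.
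\end{theo}

For $1/2<c<2$, the architecture contains globally optimal networks but gradient flow does not find one. The gap of four has two sources. Half of the neurons start with the wrong output sign and decay. The others pay the factor of two in Theorem \ref{theo:general}.

\begin{rem}
Theorem 2.2 of \cite{EP} says that a stationary point solves the program formed from its own nonzero neurons. Theorem \ref{theo:flow} identifies a program in advance. It also shows that the flow is optimal with respect to the patterns of positive neurons that vanish in the limit.
\end{rem}

\begin{rem}
The thresholds concern exact optimality. Our proof shows that $p_{\rm init}-p^*=o(1)$ for every fixed $c>0$. We have not optimized the exponents in the conditions on $\rho$ and $n$, and we prove no rate of convergence in $t$.
\end{rem}

\section{Conclusion}
A subsampled convex program can be exact while omitting almost all patterns. It then needs about $2m^*$ independent samples at the least. On noisy XOR-type mixtures, Gaussian sampling attains this bound, and gradient flow needs twice as many neurons. The mixture results use positive labels and narrow, nearly orthogonal clusters. With labels of both signs, optimal neurons may cut through clusters, and a different description of the optimal set is needed. That case and the analysis of discrete gradient steps are left open here.

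\appendix
\part*{Appendix}

\section{Results used from the literature}
\begin{enumerate}[label=(T\arabic*)]
\item\label{t:ww} \cite{WW} The convex hull of $N$ independent samples from an absolutely continuous law on $\R^k$ contains a given point with probability at most $\Prob(\Bin(N-1,\frac12)\ge k)$. Adding vanishing Gaussian noise and using Fatou's lemma gives the same bound for any law, for the event that the point is in the interior.
\item\label{t:dim} \cite[Chapter 4]{vdD} If a semialgebraic map sends $S$ onto $S'$, then $\dim S\le\dim S'+k$ when all fibers have dimension at most $k$. Equality holds when all have dimension $k$.
\item\label{t:bon} \cite[Chapter 9]{OD} A polynomial $Y$ of degree at most two in independent uniform signs satisfies $\E Y^4\le81(\E Y^2)^2$. By H\"older's inequality, $\E\ip A{\varphi(s)}_\pm\ge\|A\|/18$ for uniform $s$. In particular, $\Conv\varphi(\{\pm1\}^d)$ contains the ball of radius $1/18$.
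\item\label{t:clt} \cite{dJ} If $A$ is symmetric with zero diagonal and $\|A\|_{\op}/\|A\|_F\to0$, then $s^TAs$, standardized, converges in law to $\mathcal N(0,1)$ for uniform signs $s$.
\item\label{t:cher} \cite{Tropp} If $\varphi_j\in\R^L$ are independent with $\E\varphi_j\varphi_j^T=I$ and $\|\varphi_j\|^2=L$, then $\Prob(\|\sum_{j\le N}\varphi_j\varphi_j^T\|_{\op}\ge uN)\le L(e/u)^{uN/L}$ for $u\ge e$.
\item\label{t:ham} \cite[Chapter 7]{BLM} In a product of $N$ probability spaces, two events at Hamming distance at least $u$ have probabilities whose product is at most $e^{-u^2/N}$.
\item\label{t:sym} \cite[Chapter 11]{BLM} Let $\varphi_j$ be independent copies of a bounded vector $\varphi$, let $\chi_j$ be independent uniform signs, and let $\mathcal C$ be bounded. Symmetrization and contraction give
\[
\E\sup_{A\in\mathcal C}\Big[\E\ip A\varphi_--\frac1N\sum_{j\le N}\ip A{\varphi_j}_-\Big]\le2\,\E\sup_{A\in\mathcal C}\Big\langle A,\frac1N\sum_{j\le N}\chi_j\varphi_j\Big\rangle .
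\]
\item\label{t:flow} \cite[Section 5]{DDKL} Along a gradient flow of a locally Lipschitz semialgebraic function, $\frac{d}{dt}F(\theta)=-\|\dot\theta\|^2$ almost everywhere.
\end{enumerate}

\section{Proofs of Lemma \ref{lem:kkt} and Theorem \ref{theo:general}}\label{app:general}
\textbf{Proof of the lemma.} The set $\mathcal R$ is a multiple of the polar of the compact set $\{\pm(Xw)_+:\|w\|\le1\}$. Its normal cone at $r$ is therefore generated by the vectors $\chi(Xw)_+$ with $\|w\|=1$ and $\chi h_r(w)=\beta$. Hence $\hat y$ is a nonnegative combination of optimal features. The corresponding network makes every term of \eqref{eq:gap} vanish at $r=r^*$, so $p^*=Q(r^*)$. The minimum in \eqref{eq:cvx} is attained, and the equality case of \eqref{eq:gap} gives the criterion for exactness. Finally, $h_{r^*}$ is linear on $K(D)$. The midpoint of two distinct optimal neurons in one signed pattern would have value $\beta$ and norm below one, contradicting $r^*\in\mathcal R$. \qed

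\medskip\noindent\textbf{Generic labels.} For $r\in\mathcal R$, let $k(r)$ be the dimension of the normal cone at $r$. This cone has finitely many generating features, by the argument just given. Call $y$ \emph{degenerate} if $\hat y$ lies in the span of fewer than $k(r^*)$ optimal features.

The projection $y\mapsto r^*$ is semialgebraic, and its fiber over $r$ is a translate of the normal cone. By \ref{t:dim}, the semialgebraic set $\{r:k(r)=k\}$ has dimension at most $n-k$. The degenerate points in each fiber over this set have dimension at most $k-1$. So the degenerate labels have dimension at most $n-1$, and hence measure zero.

Let $y$ be nondegenerate. Carath\'eodory's theorem gives
\begin{equation}\label{eq:mstar}
m^*=k(r^*).
\end{equation}
Moreover, if $\hat y$ lies in the cone of some optimal features, then it is a strictly positive combination of $m^*$ linearly independent ones among them.

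\medskip\noindent\textbf{Upper bounds.} An exact sample must meet every blocking set, which gives the bound $N\delta$. Next, all optimal features satisfy $r^{*T}u=n\beta$. They thus lie in an affine space of dimension $m^*-1$. Rescale $\hat y$ to lie in this space. By the previous paragraph, exactness places it in the interior of the convex hull of the sampled features. Condition on which samples contain an optimal neuron. Their features are independent and identically distributed, and there are at most $N$ of them. Now apply \ref{t:ww}, whose bound increases with $N$. For $m^*=1$ the bound is trivial.

\medskip\noindent\textbf{Lower bound.} We use the sampling argument of \cite{GW}. Let $p$ be the projection of $\hat y$ onto the cone of the sampled optimal features. Call a signed pattern a \emph{violator} if it contains an optimal neuron whose feature $u$ has $u^T(\hat y-p)>0$. If the sample is not exact, then $\hat y^T(\hat y-p)=\|\hat y-p\|^2>0$, so the violators form a blocking set.

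Now take $N+1$ samples. Their projection $p$ is a nonnegative combination of at most $m^*$ sampled features. Deleting any other sample leaves $p$ unchanged, and that sample is not a violator. So at most $m^*$ samples are violators for the remaining $N$. Exchangeability gives $\delta\,\Prob(\text{not exact})\le m^*/(N+1)$. \qed

\section{Proof of Theorem \ref{theo:set}}\label{app:set}
Constants may depend on $b$ and $\omega_0$. Let $(a_i,\tau_i)$ be the axis and sign of sample $i$, and let $C_{a\tau}$ be the set of samples in the cluster around $\tau e_a$. For $r\in\R^n$, $v\in\R^d$ and $V\in\R^{d\times d}$, define
\[
t(r)=\frac dn\sum_ir_ix_i,\qquad T(r)=\frac dn\sum_ir_i\tau_ix_ie_{a_i}^T,\qquad \mathcal A(v,V)_i=x_i^T(v+\tau_iVe_{a_i}).
\]
Since $(D_s)_{ii}=(1+\tau_is_{a_i})/2$, we have
\begin{equation}\label{eq:adj}
\frac{2d}nX^TD_sr=t(r)+T(r)s,\qquad\frac dn\,r^T\mathcal A(v,V)=t(r)^Tv+\ip{T(r)}V .
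\end{equation}

\noindent\textbf{Step 1: empirical moments.} Let $\Sigma_{a\tau}=\frac{2d}n\sum_{i\in C_{a\tau}}x_ix_i^T$. By (ii) and (iii), its mean is diagonal and at least $\sigma^2I$. Summed over all clusters and entries, the variances of $\Sigma_{a\tau}$ and of $2d|C_{a\tau}|/n$ total $O(d^2/n)=o(\sigma^4)$. Also $\sigma\le\rho$. So with high probability all clusters satisfy
\begin{equation}\label{eq:sizes}
2d|C_{a\tau}|/n=1+O(\rho),\qquad\Sigma_{a\tau}\succeq\tfrac12\sigma^2I .
\end{equation}
It follows that
\begin{equation}\label{eq:inj}
\frac dn\|\mathcal A(v,V)\|^2\ge\frac{\sigma^2}4\sum_{a,\tau}\|v+\tau Ve_a\|^2\ge\frac{\sigma^2}2\big(\|v\|^2+\|V\|_F^2\big).
\end{equation}

\noindent\textbf{Step 2: a reduced convex program.} Let
\[
\mathcal T=\{U\Lambda:\ \|U\|_{\op}\le1,\ \Lambda\succeq0\text{ diagonal},\ \|\Lambda\|_F=b\sqrt d\}.
\]
Equivalently, $T\in\mathcal T$ if $T^TT$ is bounded above by a diagonal matrix of trace $b^2d$. This shows that $\mathcal T$ is convex. It is also compact. Let $(v,V)$ minimize
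\[
\frac d{2n}\|y-\mathcal A(v,V)\|^2+\max_{T\in\mathcal T}\ip TV ,
\]
and put $r=y-\mathcal A(v,V)$ and $T=T(r)$. By \eqref{eq:adj}, the optimality conditions say that $t(r)=0$ and that $T$ maximizes $\ip\cdot V$ over $\mathcal T$.

We compare this solution with its population version. Put $\zeta=\tau x^Te_a=1+O(\rho)$ and
\[
c_a=\frac{\E[y\zeta\mid a]}{\kappa+\E[\zeta^2\mid a]},\qquad V_0=\diag(c_a).
\]
By continuity we may choose $\kappa>0$ with $\|\kappa V_0\|_F=b\sqrt d$. Then $\kappa/(1+\kappa)=b+O(\rho)$ and $c_a=(1-b)\omega_a+O(\rho)$. The residual $r^0=y-\mathcal A(0,V_0)$ has entries $b\omega_{a_i}+O(\rho)$. By (ii) and the definition of $c_a$, we have $\E\,t(r^0)=0$ and $\E\,T(r^0)=\kappa V_0$. The total variance is again $O(d^2/n)$. So with high probability
\[
\|t(r^0)\|+\|T(r^0)-\kappa V_0\|_F=o(\sigma^2).
\]
By Cauchy--Schwarz, $\kappa V_0$ maximizes $\ip\cdot{V_0}$ over $\mathcal T$. Hence $\ip{T-\kappa V_0}{V-V_0}\ge0$. Since $r^0-r=\mathcal A(v,V-V_0)$, equation \eqref{eq:adj} gives
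\[
\frac dn\|\mathcal A(v,V-V_0)\|^2\le t(r^0)^Tv+\ip{T(r^0)-\kappa V_0}{V-V_0}.
\]
Together with \eqref{eq:inj}, this yields
\begin{equation}\label{eq:close}
\|v\|+\|V-V_0\|_F=o(1),\qquad r_i=b\omega_{a_i}+o(1)>0 .
\end{equation}

\noindent\textbf{Step 3: exact ties.} By \eqref{eq:sizes} and \eqref{eq:close}, we can write $T=T_0+E$. Here $T_0$ is diagonal with entries $b\omega_a+o(1)$, and every column of $E$ has norm $O(\rho)$. Thus $\|E\|_F=o(1)$, and $\|Es\|=O(\rho d)=o(1)$ for all $s$. In particular $T$ and $V$ are invertible.

Write $T=U\Lambda$ as in the definition of $\mathcal T$, so that $\Lambda\succ0$. The matrix $U$ maximizes $\ip\cdot{V\Lambda}$ over the operator norm ball. As $V\Lambda$ is invertible, $U$ is its orthogonal polar factor. So $V\Lambda=US$ with $S$ symmetric and positive definite. Optimality in $\Lambda$ says that $\Lambda_{aa}$ is proportional to $(U^TV)_{aa}=S_{aa}/\Lambda_{aa}$. Therefore
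\[
Z:=2T^{-1}V=2\Lambda^{-1}S\Lambda^{-1}
\]
is symmetric, and its diagonal entries have a common value $z_0$. Since $\|Z-2T_0^{-1}V_0\|_F=o(1)$, we have $z_0=2(1-b)/b+o(1)$. The vector
\[
z:=z_0^{-1}\big(2T^{-1}v,\ (Z_{aa'})_{a<a'}\big)
\]
then has norm $o(1)$.

Since $T^TT=\Lambda^2$, every $w_s:=Ts/(b\sqrt d)$ is a unit vector. Its coordinates are $(s_a\omega_a+o(1))/\sqrt d$, so its pattern is $D_s$. By \eqref{eq:adj}, $h_r(w_s)=b\sqrt d/(2d)=\beta$.

\medskip\noindent\textbf{Step 4: dual feasibility.} Let $\|w\|=1$, and let $s=\sign(w)$, with any signs at zero coordinates. Put $J=\{a:|w_a|\le\rho\}$. If $a_i\notin J$, then $(x_i^Tw)_+=(D_sXw)_i$. If $a_i\in J$, the two sides differ by at most $2\rho$. Also $\|w-w_s\|^2\ge|J|\omega_0^2/(4d)$. Hence
\[
2d\,h_r(w)\le(Ts)^Tw+O(\rho|J|)\le b\sqrt d-\Big(\frac{b\sqrt d}2-O(\rho d)\Big)\|w-w_s\|^2 .
\]
So $h_r(w)\le\beta$, with equality only at the vectors $w_s$. Since $r>0$, we also have $h_r\ge0$. Thus $r\in\mathcal R$.

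\medskip\noindent\textbf{Step 5: the optimal set.} Put $M=z_0b\sqrt d$. For any real coefficients $\lambda_s$,
\begin{equation}\label{eq:fit}
M\sum_s\lambda_s(Xw_s)_+=\mathcal A\Big(\frac{z_0}2T\sum_s\lambda_ss,\ \frac{z_0}2T\sum_s\lambda_sss^T\Big).
\end{equation}
The map $\mathcal A$ is injective by \eqref{eq:inj}. So \eqref{eq:fit} equals $y-r=\mathcal A(v,V)$ exactly when $\sum_s\lambda_s=1$ and $\sum_s\lambda_s\varphi(s)=z$. A nonnegative solution exists by \ref{t:bon}. Hence $y-r$ lies in the normal cone of $\mathcal R$ at $r$, which means $r=r^*$. The equality case of \eqref{eq:gap} now gives the stated optimal set.

By \eqref{eq:fit}, the optimal features span a space of the same dimension as the vectors $(1,\varphi(s))$, namely $L+1$. By (iii), $y$ is almost surely nondegenerate. So \eqref{eq:mstar} gives $m^*=L+1$. \qed

\section{Proof of Theorem \ref{theo:hull}}
Put $k=d+1$. Multiplying $(1,s)$ by an independent uniform sign gives a uniform point of $\{\pm1\}^k$, and $\varphi(s)$ lists the products of pairs of its coordinates. We use this representation. We identify $A\in\R^L$ with the symmetric $k\times k$ matrix that has zero diagonal and upper triangle $A$. The norm $\|A\|$ remains that of $\R^L$.

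Write $\varphi_j=\varphi(s_j)$. We may take $N=\lceil(2+\varepsilon)L\rceil$. Split the sample into its first $N_1=\lceil(2+\varepsilon/2)L\rceil$ points and the remaining $N_2$. With independent uniform signs $\chi_j$, set
\[
g=\frac1{N_2}\sum_{j>N_1}\chi_j\varphi_j,\qquad\E\|g\|^2=L/N_2\le K:=3/\varepsilon .
\]
Choose $c_0\in(0,1/6)$ with $L/N_1\le\frac12-3c_0$, and $R>0$ with $\Prob(\mathcal N(0,1)<-1/R)>\frac12-c_0$. Both depend only on $\varepsilon$. Fix $\eta\in(0,1/36)$ and put $H=K/(c_0\eta)$. Let $A^*$ minimize
\begin{equation}\label{eq:svm}
\frac12\|A\|^2-\ip gA+\frac H{N_1}\sum_{j\le N_1}\big(\ip A{\varphi_j}+\eta\big)_- .
\end{equation}
Let $A^{(j)}$ be the minimizer when the $j$th term of the sum is deleted, and put $B=A^{(1)}$.

\medskip\noindent\textbf{Step 1: leaving out one sample.} The optimality condition for \eqref{eq:svm} is $A^*=g+\sum_j\mu_j\varphi_j$ with $0\le\mu_j\le H/N_1$. Here $\mu_j=0$ if $\ip{A^*}{\varphi_j}>-\eta$, and $\mu_j=H/N_1$ if $\ip{A^*}{\varphi_j}<-\eta$. Taking the inner product with $A^*$ gives
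\begin{equation}\label{eq:mult}
\|A^*\|^2+\eta\sum_j\mu_j\le\ip g{A^*}.
\end{equation}
Hence $\|A^*\|\le\|g\|$ and $\sum_j\mu_j\le\|g\|^2/\eta$. The same statements hold for $B$ and its multipliers.

Choose $\mu$ to be a vertex of the polytope of valid multipliers. At most $L$ of its coordinates lie strictly between $0$ and $H/N_1$. At most $N_1\|g\|^2/(\eta H)$ of them equal $H/N_1$. If $\mu_j=0$, then $A^{(j)}=A^*$ and $\ip{A^{(j)}}{\varphi_j}\ge-\eta$. As in the classical leave-one-out bound for support vectors, exchangeability gives
\begin{equation}\label{eq:loo}
\Prob\big(\ip B{\varphi_1}<-\eta\big)\le\frac L{N_1}+\frac K{\eta H}\le\frac12-2c_0 .
\end{equation}

\noindent\textbf{Step 2: stability and concentration.} Let $\mathcal G$ be the event $\|\sum_{j\le N}\varphi_j\varphi_j^T\|_{\op}\le N\log k$. It holds with high probability by \ref{t:cher}. Consider two outcomes in $\mathcal G$ whose pairs $(s_j,\chi_j)$ agree outside a set $J$ of indices. Write their optimality conditions as
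\[
B=u_J+\sum_{j\notin J}\nu_j\varphi_j,\qquad B'=u_J'+\sum_{j\notin J}\nu_j'\varphi_j ,
\]
where $u_J$ and $u'_J$ collect the terms indexed by $J$. Every coefficient is zero, a multiplier, or $\chi_j/N_2$. Each is $O(1/N)$, with a constant depending on $\varepsilon$ and $\eta$. For $j\notin J$, the multiplier rules give $(\nu_j-\nu_j')\ip{B-B'}{\varphi_j}\le0$. Therefore
\[
\|B-B'\|\le\|u_J\|+\|u_J'\|=O\Big(\sqrt{|J|\log k/N}\Big).
\]
For $|J|\le Nk^{-1/3}$, this is at most a deterministic $\xi_k\to0$.

Let $\psi$ be 1-Lipschitz on $\R^L$, and let $m_\psi$ be a median of $\psi(B)$ conditional on $\mathcal G$. The event $\mathcal G\cap\{\psi(B)\le m_\psi\}$ has probability at least $1/4$. Its Hamming distance from $\mathcal G\cap\{\psi(B)>m_\psi+\xi_k\}$ is at least $Nk^{-1/3}$. Applying \ref{t:ham} to both tails gives
\begin{equation}\label{eq:conc}
\Prob\big(\mathcal G,\ |\psi(B)-m_\psi|>\xi_k\big)\le8e^{-Nk^{-2/3}}\le8e^{-k^{4/3}/2}.
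\end{equation}

\noindent\textbf{Step 3: $B$ is small.} Change the sign of one coordinate in every sample. This preserves the law and the event $\mathcal G$, and it changes the sign of the corresponding row and column of $B$. Hence $\E[B\mid\mathcal G]=0$. Also $\|B\|\le\|g\|=O(\sqrt{\log k})$ on $\mathcal G$.

Apply \eqref{eq:conc} to $\psi(B)=u^TBu/\sqrt2$ for a unit vector $u\in\R^k$. Its conditional mean is zero, so $m_\psi=o(1)$ uniformly in $u$. A union bound over a $1/4$-net of the sphere, of size at most $9^k$, shows that $\|B\|_{\op}=o(1)$ with high probability.

The matrix $B$ is independent of $\varphi_1$. If $\|B\|\ge R\eta$ and $\|B\|_{\op}=o(1)$, then \ref{t:clt} gives $\Prob(\ip B{\varphi_1}<-\eta\mid B)\ge\frac12-c_0$ for large $k$. By \eqref{eq:loo},
\[
\limsup\Prob(\|B\|\ge R\eta)\le\frac{1/2-2c_0}{1/2-c_0}<1 .
\]
Now \eqref{eq:conc} with $\psi=\|\cdot\|$ shows that $\|B\|\le2R\eta$ with high probability.

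\medskip\noindent\textbf{Step 4: the remaining samples.} Let
\[
\mathcal C=\{A:\ \|A\|\le1,\ \ip A{\varphi_j}\ge-\eta\text{ for all }j\le N_1\}.
\]
Let $\mu$ now denote the multipliers of $B$. For $A\in\mathcal C$, its optimality condition and \eqref{eq:mult} give
\[
\ip gA\le\ip BA+\eta\sum_j\mu_j\le\|B\|(1+\|g\|).
\]
On the exceptional event of Step 3, we use $\ip gA\le\|g\|$ and Cauchy--Schwarz. We obtain
\[
\E\sup_{A\in\mathcal C}\ip gA\le2R\eta(1+\sqrt K)+o(1).
\]
The set $\mathcal C$ is independent of the last $N_2$ samples. By \ref{t:sym}, the nonnegative variable
\[
W=\sup_{A\in\mathcal C}\Big[\E_s\ip A{\varphi(s)}_--\frac1{N_2}\sum_{j>N_1}\ip A{\varphi_j}_-\Big]
\]
has mean at most $4R\eta(1+\sqrt K)+o(1)$.

Suppose that the convex hull misses a point of norm at most $\delta_d\le\eta$. By separation, some unit vector $A$ satisfies $\ip A{\varphi_j}\ge-\eta$ for all $j\le N$. Then \ref{t:bon} gives $W\ge1/18-\eta\ge1/36$. By Markov's inequality, this has probability at most $144R\eta(1+\sqrt K)+o(1)$. Since $R$ and $K$ do not depend on $\eta$, letting $\eta\to0$ completes the proof. \qed

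\section{Proof of Theorem \ref{theo:sampling}}
If a Gaussian vector $g$ satisfies $\min_a|g_a|>\rho\|g\|$, then its pattern is $D_{\sign(g)}$. This event has probability $1-O(\rho d^{3/2})=1-o(1)$ and is independent of $\sign(g)$. So if $N\ge(1+\varepsilon)d^2$, then with high probability the sample includes at least $(2+\varepsilon)L$ patterns $D_s$ with independent uniform $s$. By Theorem \ref{theo:hull}, their vectors $\varphi(s)$ have the point $z$ of Theorem \ref{theo:set} in their convex hull. Thus some optimal network uses only sampled patterns.

Conversely, no optimal neuron has negative sign. By Lemma \ref{lem:kkt}, deleting the negative copy of each pattern does not affect exactness. Theorem \ref{theo:general} then bounds the probability of exactness by $\Prob(\Bin(N-1,\frac12)\ge L)+o(1)$. This tends to zero when $N\le(1-\varepsilon)d^2$. \qed

\section{Proof of Theorem \ref{theo:flow}}
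We work on the event of Appendix \ref{app:set}. Constants may now also depend on $c$ and $q$. Rescale time by $2\sqrt d$, and write $r=y-f_\theta(X)$ for the current residual. The Clarke chain rule gives, almost everywhere,
\begin{equation}\label{eq:ode}
\dot w_j=\frac{\alpha_jG_j}{\sqrt d}-bw_j,\qquad\dot\alpha_j=\frac{G_j^Tw_j}{\sqrt d}-b\alpha_j,\qquad G_j=\frac{2d}n\sum_ir_i\,\iota_{ij}x_i .
\end{equation}
Here $\iota_{ij}\in[0,1]$ equals $\mathbf 1[x_i^Tw_j>0]$ whenever $x_i^Tw_j\ne0$.

By \ref{t:flow}, $F$ is nonincreasing, so the trajectory is bounded. By \eqref{eq:ode}, the identity $\|w_j\|=|\alpha_j|$ persists. Also $|\dot\alpha_j|$ is at most a fixed multiple of $|\alpha_j|$, so $\alpha_j$ never changes sign. Let $\mathcal P=\{j:\chi_j=1\}$ index the positive neurons. Since $F(\theta(0))=\frac12+o(1)\le1$, at all times
\begin{equation}\label{eq:mass}
\sum_j\alpha_j^2\le2\sqrt d/b .
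\end{equation}
For $j\in\mathcal P$, put $s_j=\sign(g_j)$ and
\[
v_{ja}=\sqrt d\,s_{ja}w_{ja},\qquad\ell_j=\frac1d\sum_a\omega_av_{ja}(0)\in[0,\alpha_j(0)],\qquad\kappa_j=\frac{\alpha_j(0)+\ell_j}2,\qquad\Gamma=\frac1{2\sqrt d}\sum_{j\in\mathcal P}\kappa_j^2 .
\]

\noindent\textbf{Step 1: initialization.} With high probability, $|\mathcal P|=(1+o(1))m/2$, and for all $j$ and $a$,
\[
\tfrac12\sqrt d\le\|g_j\|\le2\sqrt d,\qquad2\rho\|g_j\|<|g_{ja}|\le3\sqrt{\log d}.
\]
The union bound for the lower estimate on $|g_{ja}|$ costs $O(\rho d^{7/2})$. It follows that $\Gamma\asymp d^{5/2-2q}=O(d^{-3/2})$. The numbers $\kappa_j$ are comparable to each other and independent of the signs $s_j$. So Hoeffding's inequality gives, with high probability and for all $a,\tau$,
\begin{equation}\label{eq:bal}
d^{-1/2}\sum_{j\in\mathcal P:\,s_{ja}=\tau}\kappa_j^2=\Gamma\big(1+O(d^{-1/2})\big).
\end{equation}

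\noindent\textbf{Step 2: a region in which patterns do not change.} Put $r_0=b^2\omega_0/10$ and
\[
f_{a\tau}=d^{-1/2}\sum_{j\in\mathcal P:\,s_{ja}=\tau}\alpha_jv_{ja}.
\]
Let $t^*$ be the first time at which one of the following conditions fails:
\[
\text{(I) } f_{a\tau}<\omega_a-r_0\ \text{ for all }a,\tau;\qquad\text{(II) } v_{ja}>2\rho\sqrt d\,\alpha_j\ \text{ for all }j\in\mathcal P\text{ and all }a .
\]
Both hold initially. We will show that $t^*=\infty$.

Up to time $t^*$, neuron $j\in\mathcal P$ has pattern $D_{s_j}$, and $f_{a\tau}$ is the total output of the positive neurons at $\tau e_a$. That output is an $O(\sqrt d)$-Lipschitz function by \eqref{eq:mass}. Negative neurons only increase the residual, so (I) implies $r>0$. By \eqref{eq:ode}, each negative neuron then satisfies $|\alpha_j(t)|\le|\alpha_j(0)|e^{-bt}$. Their total output on any sample is $O(d^{3-2q})=O(1/d)$.

Put $\gamma_{ja}=s_{ja}G_{ja}$. Using \eqref{eq:sizes}, we obtain for $i\in C_{a\tau}$ and $j\in\mathcal P$
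\begin{equation}\label{eq:res}
r_i=\omega_a-f_{a\tau}+O(1/d),\qquad\gamma_{ja}=\omega_a-f_{a,s_{ja}}+O(1/d)\in[r_0/2,\,2/\omega_0].
\end{equation}
The positive neurons obey the following equations, whose right sides are continuous:
\begin{equation}\label{eq:lin}
\dot v_{ja}=\gamma_{ja}\alpha_j-bv_{ja},\qquad\dot\alpha_j=\frac1d\sum_a\gamma_{ja}v_{ja}-b\alpha_j .
\end{equation}
Since $\frac1d\sum_av_{ja}^2=\alpha_j^2$, the ratio $u=v_{ja}/\alpha_j$ satisfies $\dot u\ge r_0/2-2u/\omega_0$. This is positive at $u=2\rho\sqrt d$. So (II) cannot fail at $t^*$.

\medskip\noindent\textbf{Step 3: the growth phase.} Let $\varrho_+(t)$ and $\varrho_-(t)$ be the maximum and minimum of $\gamma_{ja}/\omega_a$ over $j\in\mathcal P$ and $a$. Define
\[
\vartheta_\pm=\int_0^t\varrho_\pm,\qquad\Delta=\vartheta_+-\vartheta_-,\qquad\psi_\pm=\Gamma e^{2\vartheta_\pm-2bt},\qquad\Psi=\int_0^t\psi_+ .
\]
Let $t_1$ be the first time at which $t=t^*$, or $t=\log^2d$, or $\psi_+=2$, or $\Psi=\log\log d$. We work on $[0,t_1]$.

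After multiplication by $e^{bt}$, the system \eqref{eq:lin} is linear, with nonnegative coefficients and initial values. Its Picard series shows that the solution is monotone in the coefficients. If $\gamma_{ja}$ is replaced by $\omega_a\dot\vartheta$, the solution is
\begin{align*}
\bar\alpha_j(\vartheta)&=\alpha_j(0)\cosh\vartheta+\ell_j\sinh\vartheta=\kappa_j\big(e^\vartheta+O(1)\big),\\
\bar v_{ja}(\vartheta)&=v_{ja}(0)+\omega_a\big(\alpha_j(0)\sinh\vartheta+\ell_j(\cosh\vartheta-1)\big)=\kappa_j\big(\omega_ae^\vartheta+O(\sqrt{\log d})\big).
\end{align*}
So $e^{bt}\alpha_j$ and $e^{bt}v_{ja}$ lie between the values of these functions at $\vartheta_-$ and $\vartheta_+$. Note that $\Gamma e^{\vartheta_\pm-2bt}\le\sqrt{\Gamma\psi_+}=O(d^{-3/4})$. Hence \eqref{eq:bal} gives
\begin{equation}\label{eq:sync}
\psi_--O(d^{-1/2})\le f_{a\tau}/\omega_a\le\psi_++O(d^{-1/2}).
\end{equation}
By \eqref{eq:res},
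\[
\dot\Delta\le\psi_+-\psi_-+O(d^{-1/2})\le2\psi_+\Delta+O(d^{-1/2}).
\]
Gr\"onwall's inequality gives $\Delta=O(t\,d^{-1/2}e^{2\Psi})=O(d^{-1/2}\log^4d)$. Therefore $\psi_-=\psi_++o(1)$ and
\[
\dot\psi_+=2\psi_+\big(1-b-\psi_++o(1)\big).
\]
In particular $\psi_+\le1-b+o(1)$. So $\psi_+(t_1)<2$, and by \eqref{eq:sync} condition (I) holds at $t_1$. Thus $t_1<t^*$.

While $\psi_+\le(1-b)/2$, it grows at exponential rate at least $(1-b)/2$. It therefore reaches this level in time $O(\log d)$ and then stays above it. Hence $t_1<\log^2d$, and $\Psi(t_1)=\log\log d$. Since $d\psi_+/d\Psi=2(1-b-\psi_+)+o(1)$, we conclude that $\psi_+(t_1)=1-b+o(1)$.

At time $t_1$ the loss is $b^2/2+o(1)$, by \eqref{eq:res} and \eqref{eq:sync}. The comparison bound on $\alpha_j$ shows that the penalty is at most $b\psi_++o(1)$. So $F(\theta(t_1))\le b-b^2/2+o(1)$. By \eqref{eq:close}, $p^*=Q(r^*)=b-b^2/2+o(1)$.

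\medskip\noindent\textbf{Step 4: all later times.} For $t\ge t_1$, monotonicity of $F$ and \eqref{eq:gap} give $\frac1n\|r-r^*\|^2=o(1)$, uniformly in $t$. For $t\in[t_1,t^*]$, equations \eqref{eq:sizes}, \eqref{eq:close} and \eqref{eq:res} then give $\frac1d\sum_a\gamma_{ja}^2\le b^2+o(1)$ for every $j\in\mathcal P$. By \eqref{eq:lin} and Cauchy--Schwarz, $\dot\alpha_j\le o(1)\alpha_j$.

Suppose that $t^*<\infty$. Then $f_{a\tau}(t^*)=\omega_a-r_0\ge\omega_0/2$ for some $a,\tau$. At that time, \eqref{eq:mass}, \eqref{eq:res} and \eqref{eq:lin} give
\[
\dot f_{a\tau}\le\big(o(1)-b\big)f_{a\tau}+\frac2b\big(r_0+o(1)\big)\le-\frac{b\omega_0}2+\frac{b\omega_0}5+o(1)<0 .
\]
This contradicts the definition of $t^*$. Hence $t^*=\infty$. The positive neurons keep their patterns forever, and the negative neurons tend to zero.

\medskip\noindent\textbf{Step 5: the limit.} Now fix $d$ and let $t\to\infty$. The trajectory is bounded and Lipschitz in time. By \eqref{eq:ode}, the velocities of the positive neurons are uniformly continuous. They are square integrable by \ref{t:flow}, so they tend to zero.

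Take any limit point of the trajectory. Its nonzero neurons form a set $S\subseteq\mathcal P$. With $u_j=\alpha_jw_j$, they satisfy
\begin{equation}\label{eq:stat}
\tfrac1nX^TD_{s_j}r=\beta u_j/\|u_j\|,\qquad j\in S .
\end{equation}
These are the optimality conditions of the unconstrained group Lasso with blocks $D_{s_j}X$, $j\in S$, as in \cite[Theorem 2.2]{EP}. That problem has a unique residual. Thus $r(t)$ has finitely many limit points. The limit set of a bounded continuous curve is connected, so $r(t)\to r_\infty\ge0$. Likewise $G_j(t)\to G_j^\infty$ for $j\in\mathcal P$.

We claim that $\|G_j^\infty\|\le b\sqrt d$ for every $j\in\mathcal P$. The proof is a finite version of the escape argument of \cite{CB}. Put $e=G_j^\infty/\|G_j^\infty\|$. By \eqref{eq:res} and (II), the vectors $e$ and $w_j(t)$ have the same coordinate signs. So $Y=\alpha_j+e^Tw_j$ lies in $[\alpha_j,2\alpha_j]$ and is positive. By \eqref{eq:ode},
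\[
\dot Y/Y\to\|G_j^\infty\|/\sqrt d-b .
\]
Since $Y$ is bounded, this limit cannot be positive. This proves the claim.

The claim and $r_\infty\ge0$ give $0\le h_{r_\infty}(w)\le\beta\|w\|$ on every cone $K(D_{s_j})$ with $j\in\mathcal P$. So \eqref{eq:gap} gives $p_{\rm init}\ge Q(r_\infty)$. Any limit point of the trajectory is feasible for the sampled program. By \eqref{eq:gap} and \eqref{eq:stat}, its objective is $Q(r_\infty)$. Hence $F(\theta(t))\to p_{\rm init}$.

Finally, given $\mathcal P$, the vectors $g_j$ with $j\in\mathcal P$ are $(c/2+o(1))d^2$ independent Gaussian vectors. Theorem \ref{theo:sampling} gives the threshold $c=2$. \qed

\end{document}
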